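\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\That}{\widehat{T}}
\newcommand{\GL}{\Xi_{\mathrm{GL}}}
\newcommand{\Aloc}{A^{\mathrm{loc}}}
\newcommand{\de}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The best conditioning of nodal weights: sharp dependence on the degree for the Laplacian on Cartesian meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditioning of a Lagrangian finite element matrix depends on the position of the nodes. We determine how much can be gained by moving them, for the Dirichlet Laplacian discretised with continuous $\QQ_r$ elements on a uniform mesh of $n^d$ cubes, $n,r\ge2$, in any fixed dimension $d$. The nodes are the same in each cube, but need not be symmetric or form a tensor grid. For every such choice the spectral condition number is at least $c_d\,n^2r^3$, and Gauss--Lobatto nodes attain this order in the limit $n\to\infty$. If arbitrary diagonal scalings are also allowed, the best condition number is $(4/\pi^2+o(1))\,n^2r^2\log r$ as $n,r\to\infty$, and Gauss--Lobatto nodes with Jacobi scaling attain the constant. For $d=1$ and $n\to\infty$, without scaling, Gauss--Lobatto nodes are within a factor $1.6$ of the optimum in every degree, and we find the unique optimal nodes for $r=3,4$. These results sharpen, and extend to several variables, a theorem of Bruni Bruno, Semplice and Serra-Capizzano on the eigenvalues of the spectral symbol.
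\end{abstract}

\noindent\textbf{\textit{Keywords:}} finite elements, weights, node selection, spectral symbol, conditioning, diagonal preconditioning

\noindent\textbf{AMS subject classifications} 65N30, 65F35, 15A18, 41A05, 65F08

\section{Introduction}

A finite element space has many nodal bases. They all produce the same Galerkin solution, but their stiffness matrices can be conditioned very differently. For scalar problems the degrees of freedom known as \emph{weights} are point evaluations, so that selecting weights means placing nodes in the reference element.

Bruni Bruno, Semplice and Serra-Capizzano \cite{BSS} studied this selection for the onedimensional Laplacian, with $n$ elements of degree $r$. The stiffness matrices $A_n$ are described by an $r\times r$ symbol $f(\theta)$. Theorem 4.6 of \cite{BSS} provides positive constants, depending on the degree and on the nodes, such that
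\begin{equation}\label{eq:source}
C_1(2-2\cos\theta)\le\lambda_1(f(\theta))\le C_2(2-2\cos\theta),\qquad m\le\lambda_j(f(\theta))\le M\quad(j\ge2).
\end{equation}
Hence $\kappa_2(A_n)$ grows like a multiple of $n^2$. This multiple is minimised in \cite{BSS} by sampling, over symmetric nodes and for $r=3,4$, and the multidimensional case is left open. The theorem does not say how the constants depend on $r$, or how small the conditioning can be made.

Several results are available for prescribed bases. The symbols of equispaced elements are analysed in \cite{GSS,RST}, and hierarchical bases in \cite{HGK}. For Gauss--Lobatto nodes the growth $r^3$ is classical, see \cite{BM,MP,Melenk}, and \cite{MP} also treats diagonal preconditioning. Node families in higher dimension are compared numerically in \cite{Isaac,KZ}. Minimisation over \emph{all} nodes has recently been carried out for the trace of the univariate mass matrix \cite{YGB}. We know of no earlier lower bound for the conditioning of the stiffness matrix that is valid for all nodes and sharp in the degree.

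We prove such bounds for $\QQ_r$ elements on a uniform mesh of $n^d$ cubes, with $n,r\ge2$. The node set $\Xi$ is repeated in each cube and is only required to define a conforming element.
\begin{itemize}
\item The analogue of \eqref{eq:source} holds in every dimension, with $C_1$, $C_2$ and $m$ independent of the nodes. The smallest $M$ that a node set can achieve has exact order $r^{3-d}$ (Theorem \ref{thm:symbol}).
\item Every node set gives $\kappa_2(A_n)\ge c_d\,n^2r^3$. The limit $\mathcal K(\Xi)=\lim_n n^{-2}\kappa_2(A_n)$ exists, and its infimum over $\Xi$ has exact order $r^3$ (Theorem \ref{thm:cond}).
\item For $d=1$ and every $r\ge2$,
\[
\frac{2}{e^2-5}\,\frac{r(r+1)^2}{\pi^2}\le\inf_\Xi\mathcal K(\Xi)\le\mathcal K(\GL)\le\frac43\,\frac{r(r+1)^2}{\pi^2},
\]
where $\GL$ denotes the Gauss--Lobatto nodes (Theorem \ref{thm:1d}). For $r=3,4$ we determine the unique minimiser, with no symmetry assumption (Theorem \ref{thm:34}). It differs from the one sampled in \cite{BSS}.
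\item For fixed $d$, the infimum over all node sets and all positive diagonal matrices $D$ is
\[
\inf_{\Xi,D}\kappa_2(D^{-1/2}A_nD^{-1/2})=\Bigl(\frac4{\pi^2}+o(1)\Bigr)n^2r^2\log r\qquad(n,r\to\infty).
\]
Gauss--Lobatto nodes with $D=\diag A_n$ attain it asymptotically (Theorem \ref{thm:scaled}).
\end{itemize}
Without scaling we do not determine the sharp constant in front of $r^3$, nor the optimal univariate nodes for $r\ge5$.

Section \ref{sec:fem} fixes the setting and Section \ref{sec:tools} collects classical tools. Section \ref{sec:spectral} contains the estimates for the symbol and for the conditioning. Section \ref{sec:opt} treats the univariate optimisation and Section \ref{sec:scaled} the diagonal scalings. Section \ref{sec:end} lists what remains open.

\section{Nodal weights on Cartesian meshes}\label{sec:fem}

Throughout, $d\ge1$, $r\ge2$ and $n\ge2$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. We write $\PP_r$ for the polynomials of total degree at most $r$, and $\QQ_r$ for those of degree at most $r$ in each variable. Norms without a subscript are $L^2$ norms, eigenvalues are ordered increasingly, and $\preceq$ is the order of Hermitian matrices.

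\subsection{Admissible nodes}

Let $\That\doteq[0,1]^d$. Let $X$ be the space of continuous complex functions on $\R^d$ that belong to $\QQ_r$ on each cell $k+\That$, $k\in\Z^d$.

\begin{definition}
A set $\Xi\subset[0,1)^d$ is \emph{admissible} if, for every closed face $F$ of $\That$, including the vertices and $\That$ itself, the set $(\Xi+\Z^d)\cap F$ is unisolvent for $\QQ_r|_F$. The points of $\Xi+\Z^d$ are the \emph{nodes}.
\end{definition}

This is the usual condition under which nodal values can be prescribed freely and determine an element of $X$. By induction on $j$, the relative interior of a $j$-dimensional face contains $(r-1)^j$ nodes. Thus $0\in\Xi$ and $\#\Xi=r^d$. For $d=1$, any $r$ distinct points of $[0,1)$ that include $0$ are admissible, which is the setting of \cite{BSS}.

\subsection{Stiffness matrix and symbol}

Let $X_n$ consist of the restrictions to $[0,n]^d$ of the elements of $X$ that vanish on the boundary of this cube. The stiffness matrix $A_n$ represents $\|\nabla u\|^2$ on $X_n$ in the nodal basis. Shrinking the domain to the unit cube multiplies $A_n$ by a scalar and does not affect $\kappa_2(A_n)$. The element matrix, of size $(r+1)^d$, is denoted by $\Aloc$.

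For $\theta\in[-\pi,\pi]^d$ put
\[
X^\theta\doteq\{u\in X:\ u(x+k)=e^{ik\cdot\theta}u(x)\text{ for all }k\in\Z^d\}.
\]
The map $u\mapsto\mathbf u\doteq(u(\xi))_{\xi\in\Xi}$ identifies $X^\theta$ with $\mathbb C^{r^d}$. The \emph{symbol} is the Hermitian matrix $f^\Xi(\theta)$ defined by
\begin{equation}\label{eq:symbol}
\mathbf u^*f^\Xi(\theta)\mathbf u=\int_{\That}|\nabla u|^2,\qquad u\in X^\theta .
\end{equation}
Up to the change $\theta\mapsto-\theta$, which preserves the eigenvalues, this is the generating function of the stiffness matrix of the infinite mesh. For $d=1$ it is the symbol of \cite{BSS}. The best constant $M$ in \eqref{eq:source} is
\[
M(\Xi)\doteq\max_\theta\lambda_{\max}(f^\Xi(\theta)).
\]

\section{Spectral and polynomial tools}\label{sec:tools}

\subsection{Toeplitz matrices}

Let $f$ be a continuous Hermitian matrix-valued function. The largest eigenvalue of the multilevel block Toeplitz matrix $T_n(f)$ is at most $\max_\theta\lambda_{\max}(f(\theta))$, and it tends to this value by the distribution theorem of \cite{Tilli}. Our $A_n$ is a principal submatrix of the Toeplitz matrix of the nodes in $[0,n)^d$, and it contains that of the nodes in $[1,n)^d$. Therefore
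\begin{equation}\label{eq:lmax}
\lambda_{\max}(A_n)\le M(\Xi),\qquad\lim_{n\to\infty}\lambda_{\max}(A_n)=M(\Xi).
\end{equation}

\subsection{Polynomial inequalities}

A polynomial $q$ of degree at most $r$ on $[0,a]$ satisfies
\begin{equation}\label{eq:poly}
\|q'\|_\infty\le\frac{2r^2}{a}\|q\|_\infty,\qquad
\|q\|_\infty\le\frac{r+1}{\sqrt a}\|q\|,\qquad
\max_{[a/4,\,3a/4]}|q|^2\le\frac{Cr}{a}\|q\|^2 .
\end{equation}
The first is Markov's inequality. The others follow from the Legendre expansion of $q$, because the Legendre polynomial of degree $j\ge1$ is bounded on $[-1,1]$ by $1$, and on $[-\frac12,\frac12]$ by $Cj^{-1/2}$ \cite[Chapter 7]{Szego}. We also use two standard facts \cite{DL}. By Jackson's theorem, a Lipschitz function on an interval can be approximated uniformly within $O(1/j)$ by polynomials of degree $j$. By Bernstein's inequality, $\|\sigma'\|_\infty\le j\|\sigma\|_\infty$ for trigonometric polynomials of degree $j$.

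\subsection{Gauss--Lobatto matrices}\label{ssec:GL}

Put $N\doteq r(r+1)$ and $H_r\doteq\sum_{j=1}^r1/j$. Let $L$ be the Legendre polynomial of degree $r$, so that
\[
((1-x^2)L')'=-NL,\qquad L(1)=1,\qquad L'(1)=\frac N2,\qquad L''(1)=\frac{N(N-2)}8 .
\]
Let $-1=x_0<\dots<x_r=1$ be the zeros of $(1-x^2)L'$, with Lagrange polynomials $\ell_k$. The set $\GL$ is the $d$-fold Cartesian power of $\{(1+x_k)/2:0\le k<r\}$. By symmetry,
\begin{equation}\label{eq:sumnodes}
\sum_{k=1}^{r-1}\frac1{1-x_k^2}=\sum_{k=1}^{r-1}\frac1{1-x_k}=\frac{L''(1)}{L'(1)}=\frac{N-2}4 .
\end{equation}
The quadrature rule with nodes $x_k$ and coefficients $w_k\doteq2/(NL(x_k)^2)$ is exact on $\PP_{2r-1}$ \cite{BM}. Define
\[
K_{ij}\doteq\int_{-1}^1\ell_i'\ell_j',\qquad G_{ij}\doteq\int_{-1}^1\ell_i\ell_j,\qquad W\doteq\diag(w_k),\qquad E\doteq\diag(\tfrac12,1,\dots,1,\tfrac12).
\]
The rule integrates exactly every product of two Legendre polynomials of degree at most $r$ except $L^2$, for which it gives $2/r$ instead of $2/(2r+1)$. The coefficient of $L$ in $\ell_k$ is $rw_kL(x_k)/2$. These two facts give
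\begin{equation}\label{eq:mass}
G\preceq W\preceq3G,\qquad\diag G=\frac{2r}{2r+1}W .
\end{equation}
For the nodes $\GL$ one has
\begin{equation}\label{eq:tensor}
\Aloc=2^{2-d}\sum_{j=1}^dG^{\otimes(j-1)}\otimes K\otimes G^{\otimes(d-j)} .
\end{equation}
The entries of $K$ are also classical. We derive them in the form that we need.

\begin{lemma}\label{lem:K}
Let $\mu_0=\mu_r\doteq(N+2)/4$, and $\mu_k\doteq2/(1-x_k^2)$ for $0<k<r$. For real $q\in\PP_r$ and $y_k\doteq q(x_k)/L(x_k)$,
\begin{equation}\label{eq:ground}
\int_{-1}^1q'^2=\sum_{k=0}^r\mu_ky_k^2-\frac4N\sum_{i<j}\frac{(y_i-y_j)^2}{(x_i-x_j)^2}.
\end{equation}
Moreover $K_{00}=K_{rr}=(N+1)/6$, $K\preceq3\diag K$, and $\tr K=N(4H_r-1)/6$.
\end{lemma}

\begin{proof}
Integration by parts and the quadrature rule give $\int\ell_i'q'=[\ell_iq']_{-1}^1-w_iq''(x_i)$ for $q\in\PP_r$. The differential equation gives $((x-x_j)\ell_j)'=L/L(x_j)$. Hence, for $i\ne j$,
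\[
\ell_j'(x_i)=\frac{L(x_i)}{L(x_j)(x_i-x_j)},\qquad
\ell_j''(x_i)=\frac{L'(x_i)}{L(x_j)(x_i-x_j)}-\frac{2L(x_i)}{L(x_j)(x_i-x_j)^2},
\]
while $\ell_j'(x_j)=L'(x_j)/(2L(x_j))$ and $\ell_j''(x_j)=L''(x_j)/(3L(x_j))$. Substituting, we get
\[
K_{ij}=\frac4{NL(x_i)L(x_j)(x_i-x_j)^2}\quad(i\ne j),\qquad K_{kk}=\frac{\mu_k}{3L(x_k)^2}\quad(0<k<r),
\]
and $K_{00}=K_{rr}=(N+1)/6$. The choice $q=L$ gives $\sum_jK_{ij}L(x_i)L(x_j)=\mu_i$. These row sums and the off-diagonal entries yield \eqref{eq:ground}. Dropping the last sum in \eqref{eq:ground}, and using $\mu_0\le3K_{00}$, we obtain $K\preceq3\diag K$.

By symmetry and orthogonality,
\[
\int_{-1}^1\frac{1-L^2}{1-x^2}=\int_{-1}^1\frac{1-L^2}{1-x}=\int_{-1}^1\frac{1-L}{1-x}=2H_r,
\]
the last integral being classical. The first integrand has degree $2r-2$ and equals $N/2$ at $\pm1$. The quadrature rule and \eqref{eq:sumnodes} thus give $\sum_{0<k<r}w_k/(1-x_k^2)=2H_r-\frac32-\frac1N$. Since $K_{kk}=Nw_k/(3(1-x_k^2))$ for $0<k<r$, the trace formula follows.
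\end{proof}

\section{Spectral symbol and sharp bounds in the degree}\label{sec:spectral}

\subsection{The largest eigenvalue for Gauss--Lobatto nodes}

The orders of magnitude in the next statement are known \cite{BM}. The explicit constant will be needed in Section \ref{sec:opt}.

\begin{proposition}\label{prop:upper}
One has $K\preceq\frac23(r+1)^2E$ and $W\preceq\frac4rE$.
\end{proposition}

\begin{proof}
We first bound $L(x_k)^2$ from below by Sonin's method \cite[Chapter 7]{Szego}. The function $u(\vartheta)=\sqrt{\sin\vartheta}\,L(\cos\vartheta)$ solves $u''+\phi u=0$, with $\phi=N+\frac14+\frac1{4\sin^2\vartheta}$. Since $(\phi u^2+u'^2)'=\phi'u^2$, the function $\phi u^2+u'^2$ is smallest at $\pi/2$, where it equals
\[
\Gamma\doteq(N+\tfrac12)L(0)^2+L'(0)^2 .
\]
Let $a_j\doteq4^{-j}\binom{2j}j$. Then $|L(0)|=a_j$ if $r=2j$, and $|L'(0)|=ra_j$ if $r=2j+1$. Wallis' inequality $a_j^2\ge2/(\pi(2j+1))$ gives $\Gamma\ge2r/\pi$ in both cases.

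Fix $0<k<r$ and put $s\doteq\sqrt{1-x_k^2}$ and $t\doteq s\sqrt N$. By \eqref{eq:sumnodes}, $t\ge2$. At the point $\cos\vartheta=x_k$ one has $u'=\frac12u\cot\vartheta$, so that $\phi u^2+u'^2=sL(x_k)^2(N+\frac1{2s^2})$. Therefore
\begin{equation}\label{eq:sonin}
\frac1{L(x_k)^2}\le\frac{\pi Ns}{2r}\Bigl(1+\frac1{2t^2}\Bigr).
\end{equation}
In particular $w_k\le9\pi/(8r)<4/r$. As $w_0=w_r=2/N$, the bound on $W$ follows.

In the last sum of \eqref{eq:ground} we now keep only the pairs formed by an endpoint $i\in\{0,r\}$ and an interior index $k$. For these we use $(y_i-y_k)^2\ge\frac12y_k^2-y_i^2$. Since $\frac4N\sum_{k>0}(x_0-x_k)^{-2}=\mu_0-K_{00}$, the resulting coefficient of $q(\pm1)^2$ is at most
\[
2\mu_0-K_{00}=\frac{2N+5}6\le\frac{(r+1)^2}3 .
\]
With $b\doteq1+2/N$, the coefficient of $q(x_k)^2$ is
\[
\rho_k\doteq\frac1{L(x_k)^2}\Bigl(\frac2{s^2}-\frac2{N(1-x_k)^2}-\frac2{N(1+x_k)^2}\Bigr)=\frac2{s^2L(x_k)^2}\Bigl(b-\frac4{t^2}\Bigr).
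\]
It remains to show that $\rho_k\le\frac23(r+1)^2$. The values of $\rho_k$ are $16/3$ for $r=2$, $75/8$ for $r=3$, and $343/24$, $64/5$ for $r=4$. They satisfy the bound. For $r\ge5$ we use \eqref{eq:sonin} and then maximise over $t>0$:
\[
\rho_k\le\pi(r+1)\sqrt N\Bigl(\frac bt-\frac{4-b/2}{t^3}\Bigr)\le\frac23(r+1)\Bigl(\frac{\pi^2Nb^3}{12-3b/2}\Bigr)^{1/2}.
\]
Here $N\ge30$, so $12-3b/2\ge10.4$ and $Nb^3\le N+6.5\le1.02\,(r+1)^2$. Since $1.02\,\pi^2<10.4$, the claim follows.
\end{proof}

\subsection{The largest eigenvalue for arbitrary nodes}

The lower bound comes from a layer of width $r^{-2}$ along a facet. A polynomial can rise from $0$ to $1$ across this layer, with energy of order $r^2$. Its Rayleigh quotient is small only if the layer contains many more than $r^{d-1}$ nodes. We show that so many nodes force another polynomial to have a large quotient. The comparison of a dimension with a trace used for this purpose is in the spirit of Landau's density theorems \cite{Landau}. The proof also covers simplices.

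\begin{proposition}\label{prop:lower}
Let $(T,\mathcal P)$ be either $(\That,\QQ_r)$ or $(\{x_j\ge0,\ \sum_jx_j\le1\},\PP_r)$. Assume that $\mathcal B\doteq\{p\in\mathcal P:p|_{\partial T}=0\}$ is nonzero, and let $Z\subset T$ be unisolvent for $\mathcal B$. If
\begin{equation}\label{eq:Lambda}
\int_T|\nabla p|^2\le\Lambda\sum_{z\in Z}p(z)^2\qquad\text{for all real }p\in\mathcal B,
\end{equation}
then $\Lambda\ge c\,r^{3-d}$.
\end{proposition}

\begin{proof}
We have $\#Z=\dim\mathcal B\le r^d$. For fixed $r$, equivalence of norms on $\mathcal B$ bounds $\Lambda$ from below independently of $Z$. We may therefore assume that $r$ is large in terms of $d$, and also that $\Lambda\le r^{3-d}$.

Put $a\doteq1/d$, so that $[0,a]^d\subset T$. Write $x=(x_1,x')$ and let $R\doteq[a/4,3a/4]^{d-1}$. For $d=1$, all conditions and factors involving $x'$ are omitted. For $s\ge1$ define
\[
Z_s\doteq\{z\in Z:\ z_1\le s/r^2,\ z'\in R\}.
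\]

\emph{Step 1: counting the nodes.} We claim that
\begin{equation}\label{eq:count}
\#Z_s\le Cs\,r^{d-1}\qquad(s\ge1).
\end{equation}
If $s>ar^2$, this follows from $\#Z\le r^d$. Otherwise let $j\ge4eds$ be an integer, and suppose that $\#Z_s>2j(r+1)^{d-1}$. Consider the real space
\[
Y\doteq\{p\in\mathcal B:\ p=0\text{ on }Z\setminus Z_s,\ \ x_1^j\text{ divides }p\}.
\]
The first condition defines a space of dimension $\#Z_s$. The second imposes at most $j(r+1)^{d-1}$ linear equations. Hence $\dim Y>\frac12\#Z_s$.

Let $p\in Y$, $z\in Z_s$ and $q\doteq p(\cdot,z')$. We apply Taylor's formula at $0$, then Markov's inequality $j-1$ times, and then the second inequality of \eqref{eq:poly} to $q'$:
\[
|p(z)|\le\frac{z_1^j}{j!}\|q^{(j)}\|_{L^\infty(0,a)}
\le\frac{(s/r^2)^j}{j!}(2dr^2)^{j-1}r\sqrt d\,\|q'\|_{L^2(0,a)}
\le\frac{2^{-j}}r\|q'\|_{L^2(0,a)} .
\]
The last step uses $(2ds)^j/j!\le(2eds/j)^j\le2^{-j}$. Applying the third inequality of \eqref{eq:poly} to $\partial_1p$ in each variable of $x'$, we find $C_0=C_0(d)$ such that
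\[
p(z)^2\le C_04^{-j}r^{d-3}\int_T|\nabla p|^2 .
\]
Let $\{p_i\}$ be a basis of $Y$ that is orthonormal for $\int_T\nabla p\cdot\nabla\tilde p$. Then $\sum_ip_i(z)^2$ is the squared norm of evaluation at $z$, so it is at most $C_04^{-j}r^{d-3}$. Summing \eqref{eq:Lambda} over this basis gives
\[
\tfrac12\#Z_s<\dim Y\le\Lambda\sum_{z\in Z_s}\sum_ip_i(z)^2\le C_04^{-j}\,\#Z_s .
\]
This is false for $j=\lceil C's\rceil$, if $C'\ge4ed$ and $4^{C'}\ge2C_0$. For that $j$ we must have $\#Z_s\le2j(r+1)^{d-1}$, which proves \eqref{eq:count}.

\emph{Step 2: a test polynomial.} Let $k\doteq\lfloor r/8\rfloor$. The formula
\[
\phi(\sin^2\vartheta)\doteq\Bigl(\frac{\sin k\vartheta}{k\sin\vartheta}\Bigr)^4
\]
defines a polynomial of degree $2k-2$. It satisfies $0\le\phi(x)\le\min\{1,(k^2x)^{-2}\}$ on $[0,1]$, and $\phi(r^{-2})\ge(2/\pi)^4$.

Fix a Lipschitz function $\chi:[0,1]\to[0,1]$ that equals $1$ on $[3a/8,5a/8]$ and vanishes outside $[a/4,3a/4]$. Jackson's theorem gives a real polynomial $\psi$ of degree at most $r/(4d)$ with $|\psi-\chi|\le C/r$. Let $b\doteq\prod_jx_j(1-x_j)$ for the cube, and $b\doteq x_1\cdots x_d(1-\sum_jx_j)$ for the simplex. Then $0\le b\le x_1$ on $T$, and $b\ge cx_1$ on $[0,a/2]\times R$. Put
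\[
p(x)\doteq r^2\,b(x)\,\phi(x_1)\,\psi(x_2)\cdots\psi(x_d).
\]
Its total degree is at most $2d+r/2\le r$, so $p\in\mathcal B$.

On $T$ we have $|p|\le C\min\{1,(r^2x_1)^{-1}\}$, and $|p|\le C/r$ if $x'\notin R$. A dyadic decomposition in $z_1$ and \eqref{eq:count} give
\[
\sum_{z\in Z}p(z)^2\le Cr^{d-2}+C\sum_{i\ge0}4^{-i}\,\#Z_{2^i}\le Cr^{d-1}.
\]
For $x'\in[3a/8,5a/8]^{d-1}$ we have $p(0,x')=0$ and $p(r^{-2},x')\ge c$. The Cauchy--Schwarz inequality in $x_1$ gives $\int_T|\nabla p|^2\ge cr^2$. Now \eqref{eq:Lambda} yields $\Lambda\ge cr^{3-d}$.
\end{proof}

\subsection{Extremal eigenvalues and conditioning}

Write $\bar p$ for the mean of $p$ over $\That$. Let $\gamma=\gamma(r,d)$ be the smallest constant such that $\|p-\bar p\|_\infty\le\gamma\|\nabla p\|$ on $\That$ for all $p\in\QQ_r$. It does not depend on the nodes.

\begin{theorem}\label{thm:symbol}
Let $d\ge1$, $r\ge2$, let $\Xi$ be admissible and let $\theta\in[-\pi,\pi]^d$.
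\begin{enumerate}
\item The smallest eigenvalue satisfies
\[
\frac{|\theta|^2}{r^d(1+\gamma|\theta|)^2}\le\lambda_1(f^\Xi(\theta))\le\frac{\sum_j(2-2\cos\theta_j)}{1+(r^d-1)\prod_j\cos^2(\theta_j/2)} .
\]
For $d=1$ also $\lambda_1(f^\Xi(\theta))\ge(2-2\cos\theta)/r$, and the constant $1/r$ is best possible for each $\Xi$.
\item The other eigenvalues are at least $1/(r^d\gamma^2)$. For $d=1$ they are at least $4/(r-1)$.
\item There is $c_d>0$, depending only on $d$, such that $\lambda_{\max}(f^\Xi(\theta))\ge c_d\,r^{3-d}$. This order is sharp:
\[
c_d\,r^{3-d}\le\inf_\Xi M(\Xi)\le M(\GL)\le\frac43\,d\,(r+1)^2\Bigl(\frac2r\Bigr)^{d-1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the Rayleigh quotient of \eqref{eq:symbol}, with norms taken on $\That$.

1. Let $\theta\ne0$ and $u\in X^\theta$. Expanding $u$ in the functions $e^{i(\theta+2\pi k)\cdot x}$ gives $|\bar u|\le\|u\|\le\|\nabla u\|/|\theta|$. Thus $|u(\xi)|\le(|\theta|^{-1}+\gamma)\|\nabla u\|$ at each of the $r^d$ points of $\Xi$. This is the lower bound, which is trivial for $\theta=0$.

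For the upper bound take $u=\prod_j(1+(e^{i\theta_j}-1)x_j)$ on $\That$. Then $u(0)=1$, $|u|^2\ge\prod_j\cos^2(\theta_j/2)$ and $\|\nabla u\|^2\le\sum_j(2-2\cos\theta_j)$.

For $d=1$, every $u\in X^\theta$ satisfies $|e^{i\theta}-1|\,|u(\xi)|=|\int_\xi^{\xi+1}u'|\le\|u'\|$. This gives the constant $1/r$. It is optimal by the upper bound as $\theta\to0$.

2. On the subspace $\bar u=0$, of codimension at most one, we have $|u(\xi)|\le\gamma\|\nabla u\|$. The Courant--Fischer theorem gives the first claim. For $d=1$ use the subspace $u(0)=0$. There $u(1)=0$ as well, and $|u(\xi)|^2\le\xi(1-\xi)\|u'\|^2\le\frac14\|u'\|^2$.

3. The nodes interior to $\That$ are unisolvent for $\mathcal B$, and each $p\in\mathcal B$ extends to an element of $X^\theta$. So \eqref{eq:Lambda} holds with $\Lambda=\lambda_{\max}(f^\Xi(\theta))$, and Proposition \ref{prop:lower} gives the lower bound.

For $\GL$, Proposition \ref{prop:upper}, \eqref{eq:mass} and \eqref{eq:tensor} give $\Aloc\preceq\frac43d(r+1)^2(2/r)^{d-1}E^{\otimes d}$. If $u\in X^\theta$, then $|u|$ is periodic. Hence the quadratic form of $E^{\otimes d}$ on its nodal values equals $\sum_{\xi\in\GL}|u(\xi)|^2$, and the upper bound follows.
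\end{proof}

In particular \eqref{eq:source} holds in dimension $d$, with $\sum_j(2-2\cos\theta_j)$ in place of $2-2\cos\theta$. For all node sets one may take $C_1=r^{-d}(1+\pi\gamma\sqrt d)^{-2}$, $C_2=1$ and $m=r^{-d}\gamma^{-2}$.

\begin{theorem}\label{thm:cond}
For every admissible $\Xi$ and all $n,r\ge2$ one has $\kappa_2(A_n)\ge c\,n^2r^3$. Moreover
\begin{equation}\label{eq:Kconst}
\mathcal K(\Xi)\doteq\lim_{n\to\infty}\frac{\kappa_2(A_n)}{n^2}=\frac{r^dM(\Xi)}{d\pi^2},
\end{equation}
and therefore
\[
c\,r^3\le\inf_\Xi\mathcal K(\Xi)\le\mathcal K(\GL)\le\frac{2^{d+1}}{3\pi^2}\,r(r+1)^2 .
\]
\end{theorem}

\begin{proof}
Let $v_1$ be the piecewise linear interpolant of $\sin(\pi x/n)$ at $0,1,\dots,n$. Put $v(x)\doteq\prod_jv_1(x_j)$ and $g\doteq2-2\cos(\pi/n)\le\min\{2,\pi^2/n^2\}$. Elementary trigonometric sums give
\begin{equation}\label{eq:v}
\sum_{k=0}^{n-1}v_1(k+x)^2=\frac n2\bigl(1-gx(1-x)\bigr)\quad(0\le x\le1),\qquad\|v_1'\|^2=\frac{gn}2 .
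\end{equation}
Hence $\|\nabla v\|^2\le dg(n/2)^d$, and the Rayleigh quotient of $v\in X_n$ shows that
\begin{equation}\label{eq:lminup}
\lambda_{\min}(A_n)\le\frac{dg}{r^d(1-g/4)^d}.
\end{equation}
Extending the elements of $\mathcal B$ by zero, we see that \eqref{eq:Lambda} holds with $\Lambda=\lambda_{\max}(A_n)$. Proposition \ref{prop:lower} and \eqref{eq:lminup} prove the first claim.

Let $u\in X_n$. On each cell, $|u|\le\|u\|+\gamma\|\nabla u\|$, with norms taken on that cell. On $[0,n]^d$ we have the Poincar\'e inequality $\|u\|\le\frac n{\pi\sqrt d}\|\nabla u\|$. Summing over the nodes and using Minkowski's inequality, we get
\[
\lambda_{\min}(A_n)\ge r^{-d}\Bigl(\frac n{\pi\sqrt d}+\gamma\Bigr)^{-2}.
\]
With \eqref{eq:lminup}, this gives $n^2\lambda_{\min}(A_n)\to d\pi^2/r^d$. The remaining claims follow from \eqref{eq:lmax} and Theorem \ref{thm:symbol}.
\end{proof}

\begin{remark}\label{rem:simplex}
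The lower bound extends to conforming nodal $\PP_r$ elements, $r\ge d+1$, on shape-regular quasi-uniform simplicial meshes of a fixed domain, when the mesh size $h$ is small. Proposition \ref{prop:lower} and an affine map give $\lambda_{\max}\gtrsim h^{d-2}r^{3-d}$. The piecewise linear interpolant of a fixed cutoff function has bounded energy and equals $1$ at $\gtrsim(r/h)^d$ nodes, so $\lambda_{\min}\lesssim(h/r)^d$. Thus $\kappa_2\gtrsim h^{-2}r^3$, with a constant independent of $h$, $r$ and the nodes. We do not prove a matching upper bound on simplices.
\end{remark}

\section{Optimization of weights in one dimension}\label{sec:opt}

In this section $d=1$. We identify a node set with the points $-1=t_0<t_1<\dots<t_r=1$ obtained from the nodes in $[0,1]$ by the map $\xi\mapsto2\xi-1$. By \eqref{eq:Kconst}, minimising $\mathcal K$ is the same as minimising $M$.

\subsection{A comparison principle}

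The next lemma says that prescribed oscillating values are interpolated with least energy when the interior nodes are the critical points of the interpolant. Polynomials with prescribed critical values go back to Davis \cite{Davis}. The idea of controlling norms of the derivative through these values comes from the work of Bojanov and Rahman \cite{BR}. We give a direct proof of the statement that we need.

\begin{lemma}\label{lem:compare}
Let $P$ be a real polynomial of degree $r$ with critical points $-1<\eta_1<\dots<\eta_{r-1}<1$. Put $\eta_0\doteq-1$ and $\eta_r\doteq1$. For any nodes $t$, let $q\in\PP_r$ satisfy $q(t_k)=P(\eta_k)$ for $0\le k\le r$. Then $\int_{-1}^1q'^2\ge\int_{-1}^1P'^2$, with equality only for $t=\eta$.
\end{lemma}

\begin{proof}
Put $y_k\doteq P(\eta_k)$. The differences $y_{k+1}-y_k$ are nonzero and alternate in sign. Consider the smooth function $J(t)\doteq\int q'^2$ on the open simplex $\Sigma$ of ordered interior nodes. Since $J\ge(y_{k+1}-y_k)^2/(t_{k+1}-t_k)$ for each $k$, its sublevel sets are compact. Let $\varphi_k$ be the Lagrange polynomials of $t$. Differentiating the interpolation conditions gives $\partial q/\partial t_k=-q'(t_k)\varphi_k$, so that
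\begin{equation}\label{eq:gradJ}
\frac{\partial J}{\partial t_k}=-2q'(t_k)\int_{-1}^1q'\varphi_k' .
\end{equation}

By the mean value theorem $q'$ takes alternating signs at $r$ points, so it has $r-1$ simple zeros in $(-1,1)$. For such a zero $\zeta$ put $V_\zeta\doteq(1-x^2)/(x-\zeta)$ and $s_\zeta\doteq V_\zeta q'\in\PP_r$. Two integrations by parts give
\begin{equation}\label{eq:virial}
\int_{-1}^1q's_\zeta'=\frac12\int_{-1}^1q'^2V_\zeta'=-\frac12\int_{-1}^1q'^2\Bigl(1+\frac{1-\zeta^2}{(x-\zeta)^2}\Bigr)<0 .
\end{equation}

Let $t$ be a stationary point of $J$. If $\zeta$ were not a node, then $s_\zeta=\sum_{0<k<r}V_\zeta(t_k)q'(t_k)\varphi_k$, and \eqref{eq:gradJ} would give $\int q's_\zeta'=0$. This contradicts \eqref{eq:virial}. So the interior nodes are exactly the zeros of $q'$, and $s_{t_k}=(1-t_k^2)q''(t_k)\varphi_k$. All the derivatives $\partial q/\partial t_j$ vanish at $t$. By \eqref{eq:gradJ}, the Hessian of $J$ is therefore diagonal, with entries
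\[
-2q''(t_k)\int_{-1}^1q'\varphi_k'=-\frac2{1-t_k^2}\int_{-1}^1q's_{t_k}'>0 .
\]

Thus every stationary point is a nondegenerate local minimum. Each trajectory of $-\nabla J$ stays in a compact set and converges to one of them. The basins of attraction are open and disjoint, and they cover the connected set $\Sigma$. Hence there is only one stationary point, and it is the unique global minimiser. By \eqref{eq:gradJ}, it is $\eta$.
\end{proof}

Suppose in addition that $P$ is even or odd. Then $q(1)=\pm q(-1)$, so $q$, transported to $[0,1]$, defines an element of $X^0$ or $X^\pi$. The change of variable doubles the energy. Hence, for \emph{every} node set,
\begin{equation}\label{eq:R}
M(\Xi)\ge\mathcal R(P)\doteq\frac{2\int_{-1}^1P'^2}{\sum_{k=0}^{r-1}P(\eta_k)^2},\qquad\text{with strict inequality unless }t=\eta .
\end{equation}

\subsection{Arbitrary degree}

\begin{theorem}\label{thm:1d}
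Let $d=1$ and $r\ge2$. Every admissible $\Xi$ satisfies
\[
M(\Xi)\ge\frac{2(r+1)^2}{e^2-5},\qquad\text{whereas}\qquad M(\GL)\le\frac43(r+1)^2 .
\]
In particular $\mathcal K(\GL)<1.6\,\mathcal K(\Xi)$.
\end{theorem}

\begin{proof}
The upper bound is part of Theorem \ref{thm:symbol}, and $\frac23(e^2-5)<1.6$. For the lower bound put $\nu\doteq r+1\ge3$. We apply \eqref{eq:R} to the Chebyshev polynomial of the second kind $U(\cos\vartheta)=\sin\nu\vartheta/\sin\vartheta$, which satisfies
\[
(1-x^2)U''-3xU'+(\nu^2-1)U=0,\qquad U(\pm1)^2=\nu^2 .
\]

\emph{The numerator.} Let $I_0\doteq\int U^2=2\sum_{j=1}^\nu(2j-1)^{-1}\ge3$ and $I_1\doteq\int(1-x^2)U'^2$. Multiplying the equation by $U$ and integrating gives $I_1=(\nu^2-\frac12)I_0-\nu^2$. The function $S\doteq(1-x^2)U'^2+(\nu^2-1)U^2$ satisfies $S'=4xU'^2$. Hence
\[
4\int x^2U'^2=\int xS'=2\nu^2(\nu^2-1)-I_1-(\nu^2-1)I_0 .
\]
Adding $4I_1$, we get
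\begin{equation}\label{eq:num}
4\int_{-1}^1U'^2=2\nu^4-5\nu^2+(2\nu^2-\tfrac12)I_0\ge2\nu^4 .
\end{equation}

\emph{The denominator.} At a critical point $\eta_k=\cos\vartheta$ one has $\nu\cos\nu\vartheta\sin\vartheta=\sin\nu\vartheta\cos\vartheta$. It follows that $U(\eta_k)^2=\alpha^2/(\alpha^2-\eta_k^2)$, where $\alpha\doteq\nu/\sqrt{\nu^2-1}$. By the symmetry of the $\eta_k$ and the differential equation,
\[
\sum_{k=1}^{r-1}U(\eta_k)^2=\alpha\frac{U''(\alpha)}{U'(\alpha)}=(\nu^2-1)^2\frac{\alpha U(\alpha)}{U'(\alpha)}-3\nu^2 .
\]
Write $\alpha=\cosh s$ with $s>0$, so that $\cosh s=\nu\sinh s$. Then $U(\alpha)=\sinh\nu s/\sinh s$ and $U'(\alpha)=\alpha e^{-\nu s}/\sinh^3s$. With $B\doteq e^{2\nu s}=\bigl(\frac{\nu+1}{\nu-1}\bigr)^\nu$ we obtain
\[
\sum_{k=0}^{r-1}U(\eta_k)^2=\frac{\nu^2-1}2(B-1)-2\nu^2 .
\]
Put $\varepsilon\doteq\nu^{-2}$. Then
\[
\log\bigl((1-\varepsilon)B\bigr)=2+\sum_{j\ge1}\Bigl(\frac2{2j+1}-\frac1j\Bigr)\varepsilon^j\le2-\frac\varepsilon3 ,
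\]
so $(1-\varepsilon)B\le e^2(1-\varepsilon/6)\le e^2-\varepsilon$. Thus $(1-\varepsilon)(B-1)\le e^2-1$, and the denominator is at most $\frac12(e^2-5)\nu^2$. Together with \eqref{eq:num}, this gives $\mathcal R(U)\ge2\nu^2/(e^2-5)$.
\end{proof}

\subsection{Degrees 3 and 4}

In the two degrees optimised in \cite{BSS}, the bound \eqref{eq:R} is attained. Define
\[
h_3(s)\doteq15s^4-20s^3+9s^2+3s-1,\qquad h_4(s)\doteq140s^5-392s^4+456s^3-306s^2+135s-27 .
\]
These polynomials are increasing and change sign on $[0.23,0.24]$ and $[0.45,0.46]$, respectively. Let $s_3$ and $s_4$ be their zeros in these intervals, and put $\xi_r^*\doteq(1-\sqrt{s_r})/2$.

\begin{theorem}\label{thm:34}
Let $d=1$. Among all admissible node sets, symmetric or not, the unique minimiser of $\mathcal K$ has the following nodes in $[0,1]$:
\[
\begin{array}{llll}
r=3:&\{0,\ \xi_3^*,\ 1-\xi_3^*,\ 1\},&\xi_3^*\approx0.2563,&M\approx18.60;\\[2pt]
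r=4:&\{0,\ \xi_4^*,\ \frac12,\ 1-\xi_4^*,\ 1\},&\xi_4^*\approx0.1620,&M\approx28.29.
\end{array}
\]
\end{theorem}

\begin{proof}
For $r=3$ take $P=x^3-3sx$. For $r=4$ take $P=x^4-2sx^2+\frac14(2s^2+2s-1)$, whose constant term minimises the denominator in \eqref{eq:R}. The critical points are $\pm\sqrt s$, together with $0$ if $r=4$. The values of $\mathcal R(P)$ are
\[
R_3(s)=\frac{12(15s^2-10s+3)}{5(8s^3+9s^2-6s+1)},\qquad
R_4(s)=\frac{256(35s^2-42s+15)}{105(4s^4-8s^3+16s^2-12s+3)} .
\]
Differentiation shows that $R_r'$ is a positive multiple of $-h_r$. Fix $s=s_r$. Then $R_3(s_3)\ge R_3(0.24)>18$ and $R_4(s_4)\ge R_4(0.46)>28$.

At the nodes $\eta$ of this $P$, consider the Rayleigh quotient on $\PP_r$
\[
Q(q)\doteq\frac{2\int_{-1}^1|q'|^2}{\sum_{k=0}^rE_{kk}|q(\eta_k)|^2}.
\]
It agrees with the Rayleigh quotient of the symbol whenever $q(1)=e^{i\theta}q(-1)$. So $M\le\max Q$ for these nodes. By \eqref{eq:R}, it suffices to prove $\max Q=\mathcal R(P)$.

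Since the nodes are symmetric, the eigenvalue problem of $Q$ splits into an even and an odd part. By our choice of the coefficients, $\mathcal R$ is stationary at $P$ among the polynomials of $\PP_r$ with the parity of $P$. Moving the critical points does not change the critical values to first order. Hence $Q$ is stationary there too, and $P$ is an eigenvector with eigenvalue $\mathcal R(P)$.

Within this parity class, the polynomials of degree at most $r-2$ have codimension one. On them $Q\le32/3$, because
\[
Q(x)\le4\quad(r=3),\qquad Q(x^2+a)\le\frac{16/3}{(1+a)^2+a^2}\quad(r=4).
\]
By interlacing, $\mathcal R(P)$ is the largest eigenvalue of the class.

It remains to treat the opposite parity. For $r=3$,
\[
\max_aQ(x^2+a)=\frac8{(1-s)^2}<14<\mathcal R(P).
\]
For $r=4$ and real odd $q$, put $u\doteq q(1)$ and $v\doteq q(\sqrt s)/\sqrt s$. By the Cauchy--Schwarz inequality,
\[
Q(q)=\frac{4u^2+\frac{16}5(u-v)^2/(1-s)^2}{u^2+2sv^2}\le4+\frac{16}{5(1-s)^2}\Bigl(1+\frac1{2s}\Bigr)<27.2<\mathcal R(P).
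\]
The theorem follows.
\end{proof}

\begin{remark}
The sampled optima in \cite{BSS} are $\xi\approx0.29$ for $r=3$ and $\xi\approx0.21$ for $r=4$. They do not minimise $\mathcal K$: for instance, the cubic element matrix printed in \cite{BSS} gives $M\approx19.3$ at $\xi=0.29$. A possible explanation is the norm used in the experiments. For equispaced cubic elements, the values $9.11\,n^2$ tabulated in \cite{BSS} match the condition number in the $1$-norm, whereas \eqref{eq:Kconst} gives $\mathcal K\approx7.03$.
\end{remark}

\section{Diagonal preconditioning}\label{sec:scaled}

We return to arbitrary $d$. Multiplying each degree of freedom by a positive number replaces $A_n$ with $D^{-1/2}A_nD^{-1/2}$ for a positive diagonal matrix $D$. For a given matrix, van der Sluis' theorem \cite{vdS} says that the Jacobi choice $D=\diag A_n$ is optimal up to the largest number of nonzero entries in a row. Here that number grows with $r$. We show that for Gauss--Lobatto nodes the loss tends to zero, even in comparison with all other node sets. The lower bound uses a bounded test polynomial, a device familiar from the theory of $E$-optimal designs \cite{PS}. To obtain the sharp constant we take it complex, with modulus close to one.

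\begin{theorem}\label{thm:scaled}
Let $d\ge1$, $n\ge2$ and $r\ge3$. There is a constant $C$, depending only on $d$, with the following properties.
\begin{enumerate}
\item For every admissible $\Xi$ and every positive diagonal matrix $D$,
\[
\kappa_2(D^{-1/2}A_nD^{-1/2})\ge\frac4{\pi^2}\,n^2r^2\log r\,\Bigl(1-C\frac{\log\log r}{\log r}-\frac C{n^2}\Bigr).
\]
\item For $\Xi=\GL$ and $D=\diag A_n$,
\[
\kappa_2(D^{-1/2}A_nD^{-1/2})\le\frac{r(r+1)(4H_r-1)}{\pi^2}\,(n+C)^2 .
\]
\end{enumerate}
Hence, for fixed $d$, the infimum over $\Xi$ and $D$ is $(4/\pi^2+o(1))\,n^2r^2\log r$ as $\min\{n,r\}\to\infty$.
\end{theorem}

\begin{proof}
1. By enlarging $C$ we may assume that $r$ is large. Let $v$, $v_1$ and $g$ be as in \eqref{eq:v}. Suppose that $u\in X_n$ is nonzero and $|u|\le|v|$ everywhere. The nodal vectors then satisfy $\mathbf u^*D\mathbf u\le\mathbf v^*D\mathbf v$, whatever $\Xi$ and $D$ are. Comparing the two Rayleigh quotients gives
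\begin{equation}\label{eq:majorant}
\kappa_2(D^{-1/2}A_nD^{-1/2})\ge\|\nabla u\|^2/\|\nabla v\|^2 .
\end{equation}

To construct $u$, let $k\doteq\lceil r/\log r\rceil$ and $l\doteq r-1-k$. Let $\sigma$ be the Fej\'er mean of degree $k$ of $\operatorname{sign}(\sin\vartheta)$. It is odd, $|\sigma|\le1$, and $|\sigma'|\le k$ by Bernstein's inequality. The Fej\'er kernel is $O(1/(k\vartheta^2))$ on $[-\pi,\pi]$, so
\[
1-\sigma(\vartheta)^2\le2(1-\sigma(\vartheta))\le\frac C{k\sin\vartheta}\qquad(0<\vartheta<\pi).
\]
With $x=(1-\cos\vartheta)/2$, define
\[
\Phi(x)\doteq\cos l\vartheta+i\,\sigma(\vartheta)\sin l\vartheta .
\]
This is an even trigonometric polynomial in $\vartheta$, hence a polynomial in $x$ of degree at most $r-1$. Since $\sigma^2\le|\Phi|^2\le1$, we have $\|\Phi\|^2\ge1-C/k$ on $[0,1]$. Moreover $|\partial_\vartheta\Phi|^2\ge l^2\sigma^2-2lk$. On $[1/k,\pi-1/k]$ the integral of $1/\sin\vartheta$ is at least $2\log k$, and that of $1/\sin^2\vartheta$ is at most $2k$. Therefore
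\begin{equation}\label{eq:Phi}
\|\Phi'\|^2=2\int_0^\pi\frac{|\partial_\vartheta\Phi|^2}{\sin\vartheta}\de\vartheta\ge4(l^2-2lk)\log k-Cl^2\ge4r^2\log r-Cr^2\log\log r .
\end{equation}

As $\Phi(0)=1$ and $\Phi(1)=(-1)^l$, the rule $\Phi(x+1)=(-1)^l\Phi(x)$ extends $\Phi$ continuously to $\R$. Put $u(x)\doteq\prod_j(v_1\Phi)(x_j)$. Then $u\in X_n$ and $|u|\le|v|$. By \eqref{eq:v},
\[
\|v_1\Phi\|_{L^2(0,n)}^2\ge\frac n2\Bigl(1-\frac g4\Bigr)\|\Phi\|^2,\qquad
\|(v_1\Phi)'\|_{L^2(0,n)}\ge\sqrt{\frac n2}\,\Bigl(\sqrt{1-g/4}\,\|\Phi'\|-\sqrt g\Bigr).
\]
Since $\|\nabla v\|^2\le dg(n/2)^d$, the right-hand side of \eqref{eq:majorant} is at least
\[
\frac1g\Bigl(\sqrt{1-g/4}\,\|\Phi'\|-\sqrt g\Bigr)^2\Bigl((1-g/4)\|\Phi\|^2\Bigr)^{d-1}.
\]
The claim follows from \eqref{eq:Phi} and $g\le\pi^2/n^2$.

2. Put $\beta\doteq1+1/(2r)$ and $\Delta\doteq\diag\Aloc$. By \eqref{eq:mass} and \eqref{eq:tensor},
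\[
\Delta=2^{2-d}\beta^{1-d}\sum_{j=1}^dW^{\otimes(j-1)}\otimes\diag K\otimes W^{\otimes(d-j)},\qquad
\tau\doteq\tr\Delta=2d\,\beta^{1-d}\tr K .
\]
Lemma \ref{lem:K} and $G\preceq W$ give $\Aloc\preceq3\beta^{d-1}\Delta$. The matrices $A_n$ and $D$ are assembled from $\Aloc$ and $\Delta$. Hence the largest eigenvalue of the scaled matrix is at most $3\beta^{d-1}$.

Let $|p|_\Delta$ be the norm that $\Delta$ defines on the nodal values of $p\in\QQ_r$. In the $j$-th term of $\Delta$, use the inequality $\max_{[0,1]}|q|^2\le2\int_0^1(|q|^2+|q'|^2)$ in the variable $x_j$, and $W\preceq3G$ in the other variables. This gives $|p|_\Delta^2\le C\tau(\|p\|^2+\|\nabla p\|^2)$ on $\That$. We apply this to $p-\bar p$ and use the Poincar\'e inequality. As $|\bar p|_\Delta=\sqrt\tau\,|\bar p|$, we obtain
\[
|p|_\Delta\le\sqrt\tau\,\bigl(\|p\|+C\|\nabla p\|\bigr).
\]
Summing over the cells as in the proof of Theorem \ref{thm:cond}, the smallest eigenvalue of the scaled matrix is at least $\tau^{-1}\bigl(\frac n{\pi\sqrt d}+C\bigr)^{-2}$. Finally, $3\beta^{d-1}\tau=dN(4H_r-1)$ by Lemma \ref{lem:K}. This proves the bound, and the last assertion follows from $H_r=\log r+O(1)$.
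\end{proof}

\section{Conclusions}\label{sec:end}

For the Laplacian with $\QQ_r$ elements on uniform Cartesian meshes, no admissible placement of the nodes brings the conditioning below the order $n^2r^3$. As $n\to\infty$, the gain over Gauss--Lobatto nodes is bounded independently of the degree, and in one dimension it is less than $1.6$. With diagonal scaling the best order is $n^2r^2\log r$, and as $n,r\to\infty$ moving the nodes does not even improve the leading constant.

Three questions remain open. The first is whether, for $d=1$, the best bound of the form \eqref{eq:R} equals $\min_\Xi M(\Xi)$ in every degree. We have proved this for $r=3,4$, and a positive answer would give uniqueness and symmetry of the optimal nodes. The second is whether $r^{-3}\inf_\Xi\mathcal K(\Xi)$ converges, and to which value. The third is whether some nodes on the simplex attain the lower bound of Remark \ref{rem:simplex}.

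\begin{thebibliography}{99}

\bibitem{BM} C. Bernardi and Y. Maday, Spectral methods, in \emph{Handbook of Numerical Analysis}, Vol. V, North-Holland, 1997, 209--485.

\bibitem{BR} B. D. Bojanov and Q. I. Rahman, On certain extremal problems for polynomials, \emph{J. Math. Anal. Appl.} 189 (1995), 781--800.

\bibitem{BSS} L. Bruni Bruno, M. Semplice and S. Serra-Capizzano, The numerical linear algebra of weights: from the spectral analysis to conditioning and preconditioning in the Laplacian case, arXiv:2311.01467, 2023.

\bibitem{Davis} C. Davis, Extrema of a polynomial, \emph{Amer. Math. Monthly} 64 (1957), 679--680.

\bibitem{DL} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.

\bibitem{GSS} C. Garoni, S. Serra-Capizzano and D. Sesana, Spectral analysis and spectral symbol of $d$-variate $\mathbb Q_p$ Lagrangian FEM stiffness matrices, \emph{SIAM J. Matrix Anal. Appl.} 36 (2015), 1100--1128.

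\bibitem{HGK} N. Hu, X.-Z. Guo and I. N. Katz, Bounds for eigenvalues and condition numbers in the $p$-version of the finite element method, \emph{Math. Comp.} 67 (1998), 1423--1450.

\bibitem{Isaac} T. Isaac, Recursive, parameter-free, explicitly defined interpolation nodes for simplices, arXiv:2002.09421, 2020.

\bibitem{KZ} J. M. Kaufmann and M. J. Zahr, Symmetric, optimization-based, cross-element compatible nodal distributions for high-order finite elements, arXiv:2401.13209, 2024.

\bibitem{Landau} H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, \emph{Acta Math.} 117 (1967), 37--52.

\bibitem{MP} J.-F. Maitre and O. Pourquier, Condition number and diagonal preconditioning: comparison of the $p$-version and the spectral element methods, \emph{Numer. Math.} 74 (1996), 69--84.

\bibitem{Melenk} J. M. Melenk, On condition numbers in $hp$-FEM with Gauss--Lobatto-based shape functions, \emph{J. Comput. Appl. Math.} 139 (2002), 21--48.

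\bibitem{PS} F. Pukelsheim and W. J. Studden, $E$-optimal designs for polynomial regression, \emph{Ann. Statist.} 21 (1993), 402--415.

\bibitem{RST} R. I. Rahla, S. Serra-Capizzano and C. Tablino-Possio, Spectral analysis of $\mathbb P_k$ finite element matrices in the case of Friedrichs--Keller triangulations via generalized locally Toeplitz technology, \emph{Numer. Linear Algebra Appl.} 27 (2020), e2302.

\bibitem{Szego} G. Szeg\H o, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{Tilli} P. Tilli, A note on the spectral distribution of Toeplitz matrices, \emph{Linear Multilinear Algebra} 45 (1998), 147--159.

\bibitem{vdS} A. van der Sluis, Condition numbers and equilibration of matrices, \emph{Numer. Math.} 14 (1969), 14--23.

\bibitem{YGB} H. Yi, K. Gill and B. Bu, Sharp asymptotics for an extremal problem of Erd\H os on Lagrange interpolation, arXiv:2612.04889, 2026.

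\end{thebibliography}

\end{document}
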